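# Ladder Certificates: Theory — The Certifiability Threshold of Committed Sensing, up to Logarithms

Claude

*Autonomous unpublished manuscript*

A theorem–proof study of questions raised in K. Attri, *CERT-FLOW: Theory* (2026; companion to engrXiv DOI 10.31224/7306)

## 1 Setting

Let $G=(V,E)$ be a simple directed graph with $n$ vertices and $m$ edges, in which a goal $g\ne s$ is reachable from a start $s$. An *environment* gives each edge a cost $c_e(t)>0$ in each round $t=1,2,\dots$. We identify a walk with its vector of edge counts and write $\mathrm{OPT}(c)$ for the least cost of an $s$–$g$ walk. In round $u$ the sensor reads at most one edge $e_u$ and returns

$$Y_u=c_{e_u}(u)+\eta_u .$$

**Assumption 1** (A1: bounded drift). *The environment is non-random, and $|c_e(t')-c_e(t)|\le\rho_e|t'-t|$ for known $\rho_e>0$.*

**Assumption 2** (A2: committed sensing). *The schedule $(e_u)$ is deterministic and fixed in advance.*

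**Assumption 3** (A3: noise). *The $\eta_u$ are independent. Unless a statement says otherwise, $\eta_u\sim\mathcal N(0,\sigma_{e_u}^2)$ for known $\sigma_e>0$.*

These assumptions hold throughout. Fix $0<\alpha\le1/10$. A *certificate* for round $t$ is a pair $(\mathrm{LB},\mathrm{UB})$ computed from the readings before round $t$ and from private randomness.

**Definition 1** (soundness and achieved gap). *A certificate is* sound *if $\mathbb P(\mathrm{LB}\le\mathrm{OPT}(c(t))\le\mathrm{UB})\ge1-\alpha$ in every environment. It* achieves $\varepsilon$ at *a positive cost vector $c$ if*

$$\mathbb P\big(\mathrm{UB}-\mathrm{LB}\le\max\{\varepsilon,\|c(t)-c\|_1\}\big)\ge1-\alpha$$

*in every environment with $|c_e(t)-c_e|\le c_e/4$ for all $e$.*

**The question.** Which gaps can be certified? Attri's threshold (Theorems 3–4 there) concerns one per-edge construction, and its achievability half assumes a stable path. The impossibility of a sum-aware lower bound (Theorem 6 there) concerns one static layered graph. A sum-aware construction for general graphs is left open (Remark 9 there).

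We determine the smallest gap that *any* sound certificate can achieve, separately for each graph and cost vector. Theorem 3 does this for a given committed schedule, and Theorem 4 for the best committed schedule. Both require a margin: each edge's cost must exceed its uncertainty by a polylogarithmic factor. The upper and lower bounds agree up to a polylogarithmic rescaling of noise and drift. The certificate attaining them uses $O(n^4\log n)$ interval computations. On periodic schedules it is sound for any independent symmetric noise.

The answer depends only on pairs of near-optimal routes, and on how often they part and meet again.

**Definition 2** (ladders). *A* chain *$\Lambda$ consists of vertices $s=v_0,\dots,v_k=g$ and two walks $A_i,B_i$ from $v_{i-1}$ to $v_i$ for each $i$. Its* rungs *are the vectors $y_i=A_i-B_i$. For a norm $\omega$ on $\mathbb R^E$, its* weight *and* excess *are*

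$$\omega(\Lambda)=\sum_i\omega(y_i),\qquad \mathrm{exc}_c(\Lambda)=\sum_i\max\{c\cdot A_i,\;c\cdot B_i\}-\mathrm{OPT}(c).$$

*A* ladder *is a chain whose rungs have pairwise disjoint supports. A single $s$–$g$ walk $P$ also counts as a ladder, with the one rung $P$ and excess $c\cdot P-\mathrm{OPT}(c)$. The* ladder number *is*

$$\gamma(c,\omega)=\sup\{\omega(\Lambda):\ \Lambda\text{ a ladder},\ \mathrm{exc}_c(\Lambda)\le\omega(\Lambda)\}. \tag{1}$$

The ladder number is monotone in $\omega$. In an acyclic graph every chain is a ladder. Write $\omega(e)$ for the norm of a unit vector. If $c_e\ge4\omega(e)$ for all $e$, then $\omega(\Lambda)\le(\mathrm{OPT}(c)+\mathrm{exc}_c(\Lambda))/2$. The ladders in (1) then have bounded cost, so the supremum is attained.

**Definition 3** (uncertainty norms). *For a schedule and a round $t$, put*

$$H_t=\Big\{h\in\mathbb R^E:\sum_{u<t}\frac{\big(|h_{e_u}|-\rho_{e_u}(t-u)\big)_+^2}{\sigma_{e_u}^2}\le1\Big\},\qquad\omega_t(y)=\sup_{h\in H_t}y\cdot h .$$

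*This is a norm once every edge has been read. For positive sensing rates $x=(x_e)$ with $\sum_ex_e\le1$, put*

$$\omega_x(y)=\sum_e\frac{\rho_e}{x_e}|y_e|+\Big(\sum_e\sigma_e\sqrt{\rho_e/x_e}\;|y_e|^{3/2}\Big)^{2/3}. \tag{2}$$

The set $H_t$ is convex, and is closed under changing the sign or reducing the magnitude of a coordinate. Multiplying every $\rho_e$ and $\sigma_e$ by a constant multiplies both norms by that constant.

**Remark 1** (earlier work). Matsypura, Pan and Wang (arXiv:2601.03629) certify routes under static costs from edgewise error bounds. Katz-Samuels, Jain, Karnin and Jamieson (2020) and Maiti, Xu and Jamieson (arXiv:2605.15663) relate Gaussian width to *finding* a good solution under static costs. Exact queries to drifting data go back to Kahan (1991); see also Evans and Kirkpatrick (arXiv:2205.09243), who use power-of-two patrols.

Several tools below are borrowed. The norm $\omega_t$ is a modulus of continuity in the sense of Donoho (1994). The Gaussian splitting in Lemma 3 is data fission (Rasines and Young; Leiner, Duan, Wasserman and Ramdas). Lemma 4 uses sign-test intervals, in the spirit of the HulC of Kuchibhotla, Balakrishnan and Wasserman.

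On a single static ladder, estimating OPT is essentially estimating an $\ell_1$ norm. Moment-matching lower bounds for that problem are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Priors like those of Lemma 5 appear in tolerant testing (Ingster, 2001; Canonne, Jain, Kamath and Li, 2022; Kania, Manole, Wasserman and Balakrishnan, arXiv:2510.20717). The new point is that, under the assumptions above, ladders are the only obstruction on any graph, with noise and drift together.

## 2 Two facts about ladders

**Lemma 1** (uncrossing). *Suppose $c_e\ge8\omega(e)$ for all $e$. If a chain $\Lambda$ has $\mathrm{exc}_c(\Lambda)\le\omega(\Lambda)$, there is a ladder with weight at least $\omega(\Lambda)/4$ and no larger excess.*

*Proof.* Put $\ell_i=\max\{c\cdot A_i,c\cdot B_i\}$ and $i_1=1$. While $i_l<k$, let $i_{l+1}$ be the largest index above $i_l$ whose rung shares an edge with rung $i_l$, or $i_l+1$ if there is none. Call the other indices *skipped*.

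Suppose indices are skipped between $i=i_l$ and $j=i_{l+1}$. Then one of $A_i,B_i$ shares an edge with one of $A_j,B_j$, which gives a walk from $v_{i-1}$ to $v_j$ of cost at most $\ell_i+\ell_j$. For $l$ of one parity the ranges $[i_l,i_{l+1}]$ are disjoint, so these shortcuts can be taken together. The resulting walk costs at least $\mathrm{OPT}(c)$. Adding over the two parities,

$$\sum_{i\text{ skipped}}\ell_i\le2\,\mathrm{exc}_c(\Lambda).$$

The triangle inequality gives $\omega(y_i)\le\ell_i/4$. Hence the skipped rungs carry at most half the weight.

Rungs $i_l$ and $i_{l'}$ have disjoint supports when $l'\ge l+2$. Keep the heavier parity class of these rungs, and replace every other pair $(A_i,B_i)$ by $(A_i,A_i)$. □

**Lemma 2** (stability). *If $|c'_e-c_e|\le c_e/4$ for all $e$, then $\gamma(c',\omega)\le\max\{\|c'-c\|_1,\ \gamma(c,4\omega)\}$.*

*Proof.* Put $r=\|c'-c\|_1$. Consider a ladder with $\mathrm{exc}_{c'}(\Lambda)\le\omega(\Lambda)$ and $r\le\omega(\Lambda)$. Follow its $c$-costlier side in each segment, and decompose this walk into a simple $s$–$g$ path $P$ and a sum of cycles $Z$.

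We have $c'\cdot(P+Z)\le\mathrm{OPT}(c')+\omega(\Lambda)$, and therefore $c'\cdot Z\le\omega(\Lambda)$. Also $|\mathrm{OPT}(c')-\mathrm{OPT}(c)|\le r$. Thus

$$c\cdot(P+Z)\le c'\cdot P+r+\tfrac43c'\cdot Z\le\mathrm{OPT}(c)+2r+\tfrac43\omega(\Lambda).$$

So $\mathrm{exc}_c(\Lambda)\le4\omega(\Lambda)$, which gives $\omega(\Lambda)\le\gamma(c,4\omega)$. □

## 3 The tournament certificate (T1)

Fix a round $t$. Put $J=\lceil\log_2n\rceil$ and $\delta=\alpha/(2Jn^4+2)$.

A *probe* is a data-dependent map from $y\in\mathbb Z^E$ to an interval $[\mathrm{lo}(y),\mathrm{hi}(y)]$. It is *valid* if, for each fixed $y$, the interval contains $c(t)\cdot y$ with probability at least $1-\delta$. It is *$z$-sharp for $\omega$* if, for each fixed $y$, its length is at most $z\,\omega(y)$ with probability at least $1-\delta$.

**Construction.** Take $J+1$ independent probes. For $j=0,\dots,J$, and each pair $(u,w)$ joined by a walk of at most $2^j$ edges, we compute such a walk $Q_j(u,w)$ and a regret bound $R_j(u,w)$.

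At level $0$ the walk is the edge $uw$, or the empty walk if $u=w$, and $R_0=0$. At level $j\ge1$, each midpoint $v$ for which both halves are defined supplies a candidate

$$W_v=Q_{j-1}(u,v)+Q_{j-1}(v,w),\qquad S_v=R_{j-1}(u,v)+R_{j-1}(v,w).$$

Using probe $j$, set

$$R_j(u,w)=\min_{v'}\max_v\big\{S_v+\mathrm{hi}_j(W_{v'}-W_v)\big\}, \tag{3}$$

and let $Q_j(u,w)=W_{v'}$ for a minimizing $v'$. With $Q=Q_J(s,g)$, report

$$\mathrm{UB}=\mathrm{hi}_{J+1}(Q),\qquad\mathrm{LB}=\mathrm{lo}_{J+1}(Q)-R_J(s,g).$$

This is repeated squaring for shortest paths, with each minimum replaced by pairwise comparisons. Edges common to two candidates cancel before any uncertainty is charged.

**Theorem 1** (T1: a sum-aware certificate on general graphs).

*(a) If the probes are valid, then with probability at least $1-\alpha$,*

$$\mathrm{LB}\le\mathrm{OPT}(c(t))\le c(t)\cdot Q\le\mathrm{UB}.$$

*(b) Suppose they are also $z$-sharp for $\omega$, and put $\lambda=z(J+1)$. If $G$ is acyclic, or if $c_e(t)\ge8\lambda\omega(e)$ for all $e$, then with probability at least $1-\alpha$,*

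$$\mathrm{UB}-\mathrm{LB}\le\gamma\big(c(t),4\lambda\omega\big).$$

*Proof.* Write $c=c(t)$. There are at most $Jn^4+1$ queries, and those put to a probe depend only on earlier probes. So all the queried intervals cover with probability at least $1-\alpha/2$. In case (b) they all also meet their length bounds, with probability at least $1-\alpha$. Work on these events.

(a) Let $d_j(u,w)$ be the least cost of a walk with at most $2^j$ edges. We claim that

$$c\cdot Q_j(u,w)\le d_j(u,w)+R_j(u,w).$$

This is clear for $j=0$. For $j\ge1$, (3) and induction give, for every $v$,

$$c\cdot Q_j(u,w)-R_j(u,w)\le c\cdot W_v-S_v\le d_{j-1}(u,v)+d_{j-1}(v,w).$$

Minimizing over $v$ proves the claim. Since $d_J(s,g)=\mathrm{OPT}(c)$, (a) follows.

(b) For a pair $(u,w)$ at level $j\ge1$, let $v^*$ index the candidate of least true cost. Taking $v'=v^*$ in (3), we find a midpoint $v$ such that

$$R_j(u,w)+c\cdot(W_v-W_{v^*})\le R_{j-1}(u,v)+R_{j-1}(v,w)+z\,\omega(W_v-W_{v^*}). \tag{4}$$

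Build a binary tree with root $(s,g)$ at level $J$, giving each node $(u,w)$ the children $(u,v)$ and $(v,w)$. Read from left to right, the pairs $(W_v,W_{v^*})$ at level $j$ form a chain $\Lambda_j$. Let $\Delta_j\ge0$ be the sum of $c\cdot(W_v-W_{v^*})$ over that level. Summing (4) over the tree gives

$$R_J(s,g)+\sum_{j=1}^J\Delta_j\le z\sum_{j=1}^J\omega(\Lambda_j). \tag{5}$$

Put $\Gamma=z\,\omega(Q)+z\sum_j\omega(\Lambda_j)$. By (5), $\mathrm{UB}-\mathrm{LB}\le\Gamma$.

Next we show that these chains are near-optimal. Let $C_j$ be the sum of $c\cdot Q_j(u,w)$ over the nodes of level $j$. Since $W_{v^*}$ is the cheapest candidate, $C_{j-1}\le C_j+\Delta_j$. By (a), $C_J\le\mathrm{OPT}(c)+R_J(s,g)$. Hence (5) gives

$$\mathrm{exc}_c(\Lambda_j)=C_{j-1}-\mathrm{OPT}(c)\le\Gamma,\qquad\mathrm{exc}_c(Q)\le\Gamma.$$

One of the $J+1$ objects $Q,\Lambda_1,\dots,\Lambda_J$ has $\lambda\omega$-weight at least $\Gamma$. If it is $Q$, or if $G$ is acyclic, it is already a ladder. Otherwise apply Lemma 1 with the norm $\lambda\omega$. In each case some ladder $\Lambda$ satisfies $\mathrm{exc}_c(\Lambda)\le\Gamma\le4\lambda\omega(\Lambda)$. Therefore $\Gamma\le\gamma(c,4\lambda\omega)$. □

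**Remark 2** (selection). Erasing the cycles of $Q$ gives a route with the same guarantee. No stable incumbent or freshness gate is needed, because the last probe is independent of the choice of $Q$.

**Lemma 3** (probes from any schedule). *Suppose every edge has been read before round $t$. Under Gaussian noise there are $J+1$ independent valid probes that are $z$-sharp for $\omega_t$, with $z=2\sqrt{2(J+1)\ln(2/\delta)}$.*

*Proof.* On weight vectors $(w_u)_{u<t}$ consider the norm

$$N(w)=\Big(\sum_u\sigma_{e_u}^2w_u^2\Big)^{1/2}+\sum_u\rho_{e_u}(t-u)|w_u|.$$

Its dual unit ball is the Minkowski sum of an ellipsoid and a box. The vector $(h_{e_u})_u$ lies in that sum exactly when $h\in H_t$. By duality for quotient norms,

$$\omega_t(y)=\min\Big\{N(w):\sum_{u:\,e_u=e}w_u=y_e\text{ for all }e\Big\}.$$

For each $u$ draw independent standard normals $\xi_{u,1},\dots,\xi_{u,J+1}$ with average $\bar\xi_u$, and put

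$$Y_u^{(j)}=Y_u+\sigma_{e_u}\sqrt{J+1}\,(\xi_{u,j}-\bar\xi_u).$$

These variables are jointly Gaussian and uncorrelated, hence independent. Each has mean $c_{e_u}(u)$ and variance $(J+1)\sigma_{e_u}^2$.

For a minimizing $w$, the estimate $\sum_uw_uY_u^{(j)}$ of $c(t)\cdot y$ has bias at most the second term of $N(w)$. Its standard deviation is $\sqrt{J+1}$ times the first term. Probe $j$ returns the interval of half-length $z\,\omega_t(y)/2$ around it. □

**Lemma 4** (distribution-free probes from a patrol). *Suppose each edge $e$ is read periodically, with period at most $2/x_e$. After a finite burn-in there are $J+1$ independent probes with the following properties.*

*(i) They are valid for any independent noise symmetric about $0$.*

*(ii) If also $\mathrm{Var}\,\eta_u\le\sigma_{e_u}^2$, they are $z$-sharp for $\omega_x$, with $z=O(\log n\,\log(n/\alpha))$.*

*Proof.* Let $M$ be the least multiple of $4$ above $26\ln(2/\delta)$, and put $S=(J+1)M$. Deal each edge's readings, newest first, cyclically into $S$ classes. Give $M$ classes to each probe. With $q_e=2S\rho_e/x_e$, the cost of $e$ has moved by at most $kq_e$ since its $k$-th newest reading in any class.

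For $y=0$ return $\{0\}$. Otherwise put, for $e$ in the support of $y$,

$$U=\sum_e\sigma_e\sqrt{q_e}\,|y_e|^{3/2},\qquad k_e=\Big\lceil U^{-1/3}\sigma_e\sqrt{|y_e|/q_e}\Big\rceil .$$

Since $k_e\le\lceil(\sigma_e/q_e)^{2/3}\rceil$, one burn-in serves every $y$.

In each class, average the newest $k_e$ readings of $e$, multiply by $y_e$, and sum over $e$. This gives a probe $M$ independent estimates of $c(t)\cdot y$. Each has drift error at most

$$b:=\sum_e|y_e|q_ek_e\le\sum_e|y_e|q_e+U^{2/3}\le2S\,\omega_x(y).$$

Return the interval from the $(M/4)$-th smallest estimate minus $b$ to the $(M/4)$-th largest plus $b$.

(i) By symmetry, each estimate is at most $c(t)\cdot y+b$ with probability at least $1/2$, and likewise on the other side. Hoeffding's inequality bounds the miscoverage by $2e^{-M/8}\le\delta$.

(ii) The noise in an estimate has variance at most $\sum_ey_e^2\sigma_e^2/k_e\le U^{4/3}$. Its magnitude therefore exceeds $3U^{2/3}$ with probability at most $1/9$. By Hoeffding's inequality, fewer than $M/4$ estimates do so, except with probability $e^{-M/26}\le\delta$. The length is then at most $4b+6U^{2/3}\le20S\,\omega_x(y)$. □

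## 4 No sound certificate beats a ladder (T2)

We perturb the rungs in two ways. One barely changes the cost vector, while the other creates a small saving on nearly every rung. Matching moments makes the two indistinguishable.

**Lemma 5** (two priors). *Let $D\ge2$ be even and $\tau=10^{-3}/D$. There are symmetric laws $\mu_0,\mu_1$ on $[-1,1]$, with equal moments up to order $D$, such that*

$$\mathbb E_{\mu_0}|a|\le0.003\,\tau,\qquad\mu_1(|a|\ne\tau)\le3\cdot10^{-6}.$$

*Proof.* Let $b_1,\dots,b_D$ be the zeros of the Chebyshev polynomial $T_D$. Their magnitudes are $\sin\frac{(2i-1)\pi}{2D}\ge\frac{2i-1}{D}$ for $i\le D/2$, each occurring twice. Also $|T_D'(b_j)|\ge D$.

For a polynomial $\phi$ of degree at most $D$, Lagrange interpolation of $(\phi(a)-\phi(0))/a$ at these zeros gives

$$\frac{\phi(\tau)+\phi(-\tau)}2-\phi(0)=\sum_j\nu_j\big(\phi(b_j)-\phi(0)\big),\qquad\nu_j=\frac{\tau^2\,T_D(\tau)}{b_jT_D'(b_j)(\tau^2-b_j^2)}.$$

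The weights satisfy

$$\sum_j|\nu_jb_j|\le\frac{\tau^2}{0.99D}\sum_jb_j^{-2}\le\frac{\pi^2\tau^2D}{3.96}\le0.003\,\tau,$$

and hence $\sum_j|\nu_j|\le0.003\,\tau D=3\cdot10^{-6}$.

The signed measure $\nu=\sum_j\nu_j(\delta_{b_j}-\delta_0)$ is symmetric and has total mass zero. Its positive and negative parts have a common mass $\zeta\le3\cdot10^{-6}$. Take

$$\mu_0=\frac{\delta_0+\nu_+}{1+\zeta},\qquad\mu_1=\frac{\frac12(\delta_\tau+\delta_{-\tau})+\nu_-}{1+\zeta}.$$

The interpolation identity says that their moments agree. □

From now on $D=2\lceil\log_2(20m)\rceil+2$ and $K_0=20/\tau=O(\log n)$.

**Theorem 2** (T2: impossibility for every certificate). *Fix a committed schedule, a round $t$, a positive vector $c$, and a ladder $\Lambda$ with rungs $y_i$. Let $h^i\in H_t$ vanish outside the support of $y_i$ and satisfy $h^i_ey_{i,e}\ge0$ and $|h^i_e|\le c_e/4$ for all $e$. Put $\Omega=\sum_iy_i\cdot h^i$, and suppose $\Omega>0$ and $\mathrm{exc}_c(\Lambda)\le\Omega/K_0$. Under Gaussian noise, no sound certificate achieves $\Omega/K_0$ at $c$.*

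*Proof.* Put $r=\Omega/K_0=\tau\Omega/20$ and $\Omega_i=y_i\cdot h^i$. Suppose a sound certificate achieves $r$.

Given $a_i\in[-1,1]$, define an environment by

$$c_e(u)=c_e+\sum_ia_i\,\mathrm{sign}(h_e^i)\big(|h_e^i|-\rho_e|t-u|\big)_+ .$$

The supports are disjoint, so A1 holds and each cost stays within $c_e/4$ of $c_e$. At round $t$ the costs are $c+\theta$, where $\theta=\sum_ia_ih^i$. Let $\mathbb P_0$ and $\mathbb P_1$ draw the $a_i$ independently from $\mu_0$ and $\mu_1$, respectively. Consider the event

$$\mathcal E=\{\mathrm{LB}\ge\mathrm{OPT}(c)-2r\}.$$

*The readings are indistinguishable.* After standardization, the readings on rung $i$ are a standard Gaussian vector shifted by $a_i$ times a fixed vector. That vector has length $\ell\le1$, because $h^i\in H_t$. A sufficient statistic is therefore $\mathcal N(a_i\ell,1)$, whose likelihood ratio against $\mathcal N(0,1)$ is $\sum_j(a_i\ell)^j\mathrm{He}_j/j!$.

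The Hermite polynomials are orthogonal with squared norms $j!$, and the terms with $j\le D$ agree under the two priors. So the total variation distance on one rung is at most $(\sum_{j>D}1/j!)^{1/2}\le2^{(1-D)/2}$. There are at most $m$ nonzero rungs, and their readings are independent. Hence

$$|\mathbb P_0(\mathcal E)-\mathbb P_1(\mathcal E)|\le1/20. \tag{6}$$

*Under $\mathbb P_0$ the lower bound is high.* The rungs are integer vectors, so $\|h^i\|_1\le\Omega_i$. Thus $\mathbb E_0\|\theta\|_1\le0.003\,\tau\Omega=0.06\,r$, and $\|\theta\|_1\le r$ with probability at least $0.94$.

For each such draw, with probability at least $1-2\alpha$ the certificate covers and has gap at most $r$. Then $\mathrm{LB}\ge\mathrm{OPT}(c+\theta)-r\ge\mathrm{OPT}(c)-2r$. So $\mathbb P_0(\mathcal E)\ge0.75$.

*Under $\mathbb P_1$ the optimum is low.* First suppose $\Lambda$ is a chain. Follow the side of smaller $\theta$-cost in each segment. With $\bar P=\frac12\sum_i(A_i+B_i)$, this gives

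$$\mathrm{OPT}(c+\theta)\le\mathrm{OPT}(c)+r+\theta\cdot\bar P-\tfrac12\sum_i|a_i|\Omega_i .$$

By symmetry, $\theta\cdot\bar P\le0$ with probability at least $1/2$. By Markov's inequality, the rungs with $|a_i|=\tau$ carry at least half of $\Omega$, except with probability $6\cdot10^{-6}$. Since $\tau\Omega/4=5r$, with probability at least $0.49$ we have

$$\mathrm{OPT}(c+\theta)\le\mathrm{OPT}(c)-4r.$$

If $\Lambda$ is a single walk, the same inequality holds whenever $a_1=-\tau$, which also has probability at least $0.49$.

Soundness now gives $\mathbb P_1(\mathcal E)\le1-0.49\cdot0.9<0.56$. This contradicts (6). □

## 5 The certifiability threshold (T3)

Put $K=C\log^3(n/\alpha)$. The absolute constant $C$ is chosen so that $K\ge32K_0$, and so that $K\ge16z(J+1)$ for the probes of both Lemmas 3 and 4.

**Theorem 3** (T3a: the best certificate for a given schedule). *Assume A1–A3 with Gaussian noise, and suppose every edge has been read before round $t$. Let $c$ satisfy $c_e\ge4K\omega_t(e)$ for all $e$. Let $\varepsilon_t^*(c)$ be the infimum of the gaps achieved at $c$ by sound certificates. Then*

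$$\gamma(c,\omega_t/K)\ \le\ \varepsilon_t^*(c)\ \le\ \gamma(c,K\omega_t).$$

*One certificate, which does not depend on $c$, attains the upper bound at all such $c$.*

*Proof.* Use the tournament with the probes of Lemma 3. It is sound by Theorem 1(a). If $|c_e(t)-c_e|\le c_e/4$ for all $e$, then $c_e(t)\ge8\lambda\omega_t(e)$. By Theorem 1(b) and Lemma 2, with probability at least $1-\alpha$ the gap is at most

$$\gamma(c(t),4\lambda\omega_t)\le\max\{\|c(t)-c\|_1,\ \gamma(c,K\omega_t)\}.$$

For the lower bound, take a ladder attaining $\gamma(c,\omega_t/K_0)$. Choose $h^i\in H_t$ with $y_i\cdot h^i=\omega_t(y_i)$, supported on $y_i$ and sharing its signs. Then $|h_e^i|\le\omega_t(e)\le c_e/4$, so Theorem 2 applies. □

To optimize over schedules, we must rule out a lasting advantage from irregular timing. Fix *base rates* $p_e>0$ with $\sum_ep_e\le1$, for example $p_e=1/m$. Let

$$\mathcal X=\Big\{x:\ x_e\ge p_e/2\text{ for all }e,\ \sum_ex_e\le1\Big\}.$$

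For $x\in\mathcal X$ we have $\omega_x\le2\omega_p$.

**Lemma 6** (only frequencies matter). *Let $f_e$ be the fraction of rounds $1,\dots,T$ in which a committed schedule reads $e$, and put $x=(f+p)/2$. Suppose $c_e\ge4\omega_p(e)$ for all $e$. Under Gaussian noise, in at least half of these rounds no sound certificate achieves $\gamma(c,\omega_x/(32K_0))$ at $c$.*

*Proof.* Call $e$ *crowded at $t$* if, for some integer $a\ge1$, it is read in more than $8x_ea$ of the rounds $t-a,\dots,t-1$.

We use Riesz's rising-sun argument. Take the last crowded round $t\le T$ and a witness $a$. Discard rounds $t-a+1,\dots,t$, and repeat. The witnessing windows are disjoint, so $e$ is crowded in at most $f_eT/(8x_e)\le T/4$ rounds.

Suppose $e$ is not crowded at $t$. It has at most $8x_ea$ readings of age at most $a$. So its contribution to the sum defining $H_t$ is zero if $|h_e|\le\rho_e/(8x_e)$. For any $h_e$, the contribution is at most $8|h_e/\kappa_e|^3$, where $\kappa_e=(\rho_e\sigma_e^2/x_e)^{1/3}$.

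Take a ladder $\Lambda$ attaining $\gamma(c,\omega_x/(32K_0))$. The second term of (2) is the $\ell_{3/2}$ norm of $(\kappa_ey_e)_e$. By Hölder duality there are vectors $\xi^i$, with the support and signs of $y_i$ and $\|\xi^i\|_3\le1$, such that

$$\bar h^i_e=\mathrm{sign}(y_{i,e})\,\rho_e/x_e+\kappa_e\xi_e^i\qquad\text{satisfies}\qquad y_i\cdot\bar h^i=\omega_x(y_i).$$

Let $h^i$ be $\bar h^i/16$ with the crowded coordinates set to zero. On the other coordinates it is the midpoint of $(\mathrm{sign}(y_{i,e})\rho_e/(8x_e))_e$ and $(\kappa_e\xi^i_e/8)_e$. Both restricted vectors lie in $H_t$, so $h^i\in H_t$. Also $|h^i_e|\le\omega_x(e)/16\le c_e/4$.

Averaged over $t\le T$, crowded edges account for at most a quarter of $\sum_iy_i\cdot\bar h^i$. So in at least half of the rounds they account for at most half. In those rounds $\Omega\ge\omega_x(\Lambda)/32$, and Theorem 2 applies. □

Call $\varepsilon$ *sustainable at $c$* if some committed schedule admits, in every sufficiently late round, a sound certificate achieving $\varepsilon$ at $c$. Let $\varepsilon^*(c)$ be the infimum of the sustainable gaps.

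**Theorem 4** (T3b: the threshold over committed schedules). *Assume A1–A3 with Gaussian noise. For every directed graph and every $c$ with $c_e\ge8K\omega_p(e)$ for all $e$,*

$$\inf_{x\in\mathcal X}\gamma(c,\omega_x/K)\ \le\ \varepsilon^*(c)\ \le\ \inf_{x\in\mathcal X}\gamma(c,K\omega_x).$$

*The upper bound uses a periodic patrol and the tournament certificate. That certificate remains sound under any independent symmetric noise, with no moment assumption. Its gap guarantee also remains true if this noise has variances at most $\sigma_e^2$.*

*Proof.* Lemma 6, with $T\to\infty$, gives the lower bound.

For the upper bound, fix $x\in\mathcal X$ and choose powers of two $\pi_e\in[1/x_e,2/x_e)$. Since $\sum_e1/\pi_e\le1$, Kraft's construction gives pairwise disjoint residue classes modulo the $\pi_e$. Read each edge in its class. Now repeat the upper-bound argument of Theorem 3 with the probes of Lemma 4, using $c_e\ge4K\omega_x(e)$. □

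**Corollary 1** (regimes). *Let $G$ be acyclic, with $L\ge2$ edges on every $s$–$g$ path. Give all edges the same $\rho$, the same Gaussian noise level $\sigma$, and the same cost, large enough for Theorem 4 with $p_e=1/m$. Up to a factor $O(K)$, the least gap sustainable under round-robin sensing is*

$$\rho mL+(\rho\sigma^2m)^{1/3}\,\Phi(G),\qquad\Phi(G)=\max_{\text{ladders}}\sum_i|\mathrm{supp}\,y_i|^{2/3}.$$

| Graph | Order of $\Phi(G)$ |
|---|---|
| any number of internally disjoint routes | $L^{2/3}$ |
| monotone grid with $a$ up-steps and $L-a$ right-steps, $1\le a\le L/2$ | $a^{1/3}L^{2/3}$ |
| complete layered graph of width at least $2$ | $L$ |

*Proof.* Use Lemmas 4 and 6 as in Theorem 4, with $x_e=1/m$ and $T$ a multiple of $m$. Every excess is zero, so $\gamma$ is the largest ladder weight and scales linearly with the norm. The first term of (2) contributes at most $2\rho mL$, and a single path gives $\rho mL$. The second term gives the rest of the formula.

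With disjoint routes, a ladder has at most one nonzero rung. In the grid, each nonzero rung uses an up-step, so Hölder's inequality gives $\Phi\le a^{1/3}(2L)^{2/3}$. A staircase of $a$ equal rectangles attains this order. The layered graph contains $\lfloor L/2\rfloor$ consecutive four-edge diamonds, and $\Phi\le2L$ always. □

**Remark 3** (when per-edge pricing is right). Adding the single-edge uncertainties $\omega_x(e)$ along a route gives the formula of Corollary 1 with $L$ in place of $\Phi(G)$. This has the right order on Attri's layered graph. On a narrow grid it overstates the noise term by a power of $L$. Away from ties, (1) discards every ladder whose excess exceeds its weight.

## 6 Ladders and Gaussian width (T4)

The halving argument also shows that, up to logarithms, two paths account for the expected Gaussian last-passage value of any acyclic graph.

**Theorem 5** (T4: two paths suffice). *Let $G$ be acyclic, with independent edge weights $\eta_e\sim\mathcal N(0,\sigma_e^2)$. Let $\beta$ be the largest weight of a chain for $\omega(y)=(\sum_e\sigma_e^2y_e^2)^{1/2}$. Then*

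$$\frac{\beta}{\sqrt{2\pi}}\ \le\ \mathbb E\max_{P:\,s\to g}\eta\cdot P\ \le\ J\sqrt{2\ln(2n^3)}\;\beta .$$

*Proof.* Taking the better side of each rung has expected value $\frac12\sum_i\mathbb E|\eta\cdot y_i|$. This gives the lower bound.

For each reachable pair fix a path $Q(u,w)$. Take the edge itself when there is one, and the empty path when $u=w$. Let $Z$ be the maximum of $|\eta\cdot y|/\omega(y)$ over the nonzero vectors

$$y=Q(u,v)+Q(v,w)-Q(u,w),$$

with $Z=0$ if there are none. There are at most $n^3$ of them, so $\mathbb EZ\le\sqrt{2\ln(2n^3)}$.

Given $P$, repeat its last vertex until it has $2^J$ steps. Let $P_j$ join every $2^j$-th vertex by the fixed paths, so that $P_0=P$ and $P_J=Q(s,g)$. Each $P_{j-1}-P_j$ is the sum of the rungs of a chain, all of the displayed form. Hence $\eta\cdot P\le\eta\cdot Q(s,g)+JZ\beta$ for every $P$. Take the maximum and then the expectation. □

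## Honest accounting of assumptions and gaps

1. **Committed sensing.** The lower bounds cover every certificate, but not adaptive or secretly randomized schedules. The threshold for those is not determined here. Attri's Theorem 4 covers every policy but one certificate family, so neither result contains the other. The upper bounds survive re-planning between epochs, provided each epoch completes its burn-in and its certificates use only its own readings.

2. **The margin.** Theorems 3 and 4 exclude edges whose uncertainty is comparable to their cost. There, positivity carries information that (1) ignores. Soundness needs no margin. On acyclic graphs the upper bounds on the gap need none either.

3. **The logarithms sit inside $\gamma$.** With noise and drift divided by $K^2$, the tournament does as well as any sound certificate does at the original levels. The two bounds on the gap can differ by more than $K^2$, because rescaling admits new ladders. When all routes of an acyclic graph tie, they differ by exactly $K^2$. The constants are not optimized, and no experiments were run.

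4. **Optimality is local.** Definition 1 lets the gap grow with the $\ell_1$ distance from $c$, but no faster. Without such a clause a certificate could be tailored to one exact cost vector by a goodness-of-fit test, which is easier than estimation (see Kania et al.). No bound is claimed for such certificates.

5. **Choosing the patrol.** The tournament does not use $c$. The minimizing rates in Theorem 4 do depend on $c$, and no algorithm for that minimization is claimed.

6. **Noise.** Independence across readings is used throughout. The lower bounds are proved for Gaussian noise, so they apply to any certificate whose guarantees include that case. Other particular noise laws may allow smaller gaps.
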